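# A Short Soundness Proof for the Wang–Abdulaziz Encoding of Temporal Planning into Timed Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem on which Wang and Abdulaziz base their certification of unsolvability in temporal planning: if a problem has a valid plan, then the network of timed automata encoding it can reach its goal location. As in their work, problems are grounded, have integer fluents with finite inferred bounds, and use no division. Valid plans have no self-overlap and separate all interfering occurrences of snap actions. We obtain the whole run by sorting one list of edges, and we check it one kind of variable at a time, with no simulation relation between plans and configurations.

**Keywords:** Temporal planning · Timed automata · Unsolvability certification

## 1 Introduction

A planner searches for actions that lead from an initial state to a goal. In temporal planning [5], the actions take time and may overlap. A plan that has been found can be checked by executing it, and verified validators do so [1]. A report that no plan exists needs a different kind of evidence.

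Wang and Abdulaziz [12] obtain such evidence by translating the problem into a network of timed automata [2]. A model checker shows that a goal location is unreachable, and a verified checker [13] confirms its certificate. The method is sound because every valid plan gives a run to that location. This is their main theorem, which they prove on paper and in Isabelle/HOL. Their proof describes the entire configuration of the network before and after each time point of the plan, and builds run segments from each description to the next.

We prove the same theorem for the same encoding, and so for the same problems: those with integer data, no division and finite inferred bounds. Our contributions are: (Contribution i) a proof that defines the run by a single sort and then checks its locations, counters, clocks, state variables and locks in turn (Section 4); and (Contribution ii) the consequence that the inferred bounds can be replaced by any finite bounds containing the states of the plan (Corollary 1).

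One observation does most of the work. *Every value written to a state variable at time $t$ is the value that the plan gives that variable just after $t$.* This shows at once that the effects are right, that the bounds are respected, and that no lock blocks the run.

## 2 Background and Definitions

The definitions are those of [12], in lighter notation. An *expression* is built from integer constants and variables with $+$, $-$ and $\cdot$. A *condition* is a conjunction of comparisons ($<,\le,=,\ge,>$) of expressions. We write $v(e)$ for the value of an expression $e$ under an assignment $v$. A set of *updates* $z:=e$ has at most one update per variable and is applied simultaneously.

**Timed Automata**

**Definition 1 (Network).** A network is a list of automata that share clocks and integer variables. Each variable $z$ has a finite interval $\mathcal D(z)$ as its domain. An edge has a source and a target location, a condition on the variables, a *guard* comparing clocks with rational constants, updates, and clocks to reset. Some locations, marked "!", are *urgent*.

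**Definition 2 (Run).** A configuration gives the location of each automaton and the value of each variable and clock. A run alternates between two kinds of transition.

- A *delay* adds some $\delta\ge0$ to all clocks. If a current location is urgent, $\delta$ must be $0$.
- *Firing* an edge moves its automaton to the target and applies the updates and resets. The automaton must be at the source, the condition and guard must hold, and all values written must lie in their domains.

**Temporal Planning**

**Definition 3 (Planning problem).** A problem $\Pi$ has finite sets of propositions $P$ and fluents $F$, together called *state variables*. A *state* maps $P$ to $\{0,1\}$ and $F$ to $\mathbb Z$. The problem has an initial state $I$, $N$ actions, and a goal $G$ consisting of required propositions and a condition on $F$. An action $\pi$ has

- two *snap actions* $\pi_{start}$ and $\pi_{end}$;
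- rational lower and upper bounds on its duration, each strict or non-strict;
- an invariant $\mathit{inv}(\pi)$, the conjunction of $p=1$ for $p$ in a set $\pi_{inv}\subseteq P$ and a condition $\pi_{ninv}$ on $F$.

A snap action $\alpha$ has sets $\alpha_{pre},\alpha_{add},\alpha_{del}\subseteq P$, a condition $\alpha_{nc}$ on $F$, and updates $\alpha_{upd}$ over $F$. Snap actions are distinguished by their action and by being its start or end, even if their contents coincide.

Let $\mathit{pre}(\alpha)$ be the conjunction of $\alpha_{nc}$ and $p=1$ for $p\in\alpha_{pre}$. Let
$$\mathit{eff}(\alpha)=\{p:=1\mid p\in\alpha_{add}\}\cup\{p:=0\mid p\in\alpha_{del}\setminus\alpha_{add}\}\cup\alpha_{upd}.$$
We say that $\alpha$ *reads* the variables in $\mathit{pre}(\alpha)$ and in the right-hand sides of $\alpha_{upd}$.

**Definition 4 (Interference).** Two snap actions interfere if one adds, deletes or updates a variable that the other reads, if one adds a proposition that the other deletes, or if both update the same fluent.

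**Definition 5 (Plan).** A plan is a finite list of *steps* $\langle\pi,s,d\rangle$ with $s,d\in\mathbb Q_{\ge0}$. Such a step has the *occurrences* $(s,\pi_{start})$ and $(s+d,\pi_{end})$. Let $B_t$ be the set of snap actions that occur at time $t$. We call $t$ a *happening time* if $B_t\neq\emptyset$.

The *state sequence* of the plan starts at $I$ and changes at each happening time $t$, in increasing order, from a state $M_t^-$ to a state $M_t^+$. All deletions of $B_t$ are applied, then all additions, and each update $f:=e$ in $B_t$ gives $f$ the value $M_t^-(e)$.

**Definition 6 (Valid plan).** Fix a rational $\epsilon\ge0$. A plan is valid if the following hold.

- **(V1)** Different steps of the same action have disjoint intervals $[s,s+d]$.
- **(V2)** The duration of each step satisfies the bounds of its action.
- **(V3)** If $(t,\alpha)\neq(t',\beta)$ are occurrences and $\alpha,\beta$ interfere, then $|t-t'|>0$ and $|t-t'|\ge\epsilon$.
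- **(V4)** $M_t^-\models\mathit{pre}(\alpha)$ for all $\alpha\in B_t$.
- **(V5)** $M_t^-\models\mathit{inv}(\pi)$ for each step $\langle\pi,s,d\rangle$ and happening time $t\in(s,s+d]$.
- **(V6)** The last state of the state sequence satisfies $G$.

Since $M_t^+=M_{t'}^-$ for the next happening time $t'$, and $s+d$ is a happening time, (V5) also gives

- **(V5′)** $M_t^+\models\mathit{inv}(\pi)$ for each step $\langle\pi,s,d\rangle$ and happening time $t\in[s,s+d)$.

*Note.* We have made two conventions of [12] explicit. First, a delay of $0$ is allowed in an urgent location, since otherwise no run could leave the initial configuration. Second, (V3) includes two occurrences of one snap action that interferes with itself. This matters only for $\epsilon>0$, and Appendix A shows that the theorem is false without it.

## 3 Encoding

This section restates the encoding of [12], which builds on those of Heinz et al. [7] and Gigante et al. [6].

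**Definition 7 (Variables and clocks).** The network has

- each proposition $p$ as a variable with domain $[0,1]$ (called $vp_p$ in [12]);
- each fluent as a variable, with the domain given in Section 3.1;
- a lock counter $lp_p$ for each $p\in P$ and an active action counter $aa$, with domain $[0,N]$;
- a flag $ps$ with domain $[0,2]$;
- a clock $x_\alpha$ for each snap action $\alpha$.

Initially, every clock is $0$ and every variable has the least value of its domain.

**Definition 8 (Main automaton).** The automaton $\mathcal T_M$ starts in *init*!. Its edge $e_1$ to *plan* sets $ps$ to $1$, the propositions true in $I$ to $1$, and the fluents to their values in $I$. Its edge $e_2$ from *plan* to *goal* requires $aa=0$ and $G$, and sets $ps$ to $2$. The location *goal* has an unconditional loop.

**Definition 9 (Action automata).** We use three abbreviations.

- $\mathit{free}(\alpha)$ requires $lp_p=0$ for all $p\in\alpha_{del}\setminus\alpha_{add}$.
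- $\mathit{sep}(\alpha)$ requires $x_\beta>0$ and $x_\beta\ge\epsilon$ for all $\beta$ that interfere with $\alpha$.
- $\mathit{dur}(\pi)$ requires $x_{\pi_{start}}$ to satisfy the duration bounds of $\pi$.

The automaton $\mathcal T_\pi$ starts in *inactive* and has the five edges below. Each also requires $ps=1$.

| Edge | Locations | Condition | Guard | Updates | Reset |
|---|---|---|---|---|---|
| $se$ | *inactive* → *starting*! | $\mathit{pre}(\pi_{start})$, $\mathit{free}(\pi_{start})$ | $\mathit{sep}(\pi_{start})$ | $\mathit{eff}(\pi_{start})$, $aa:=aa+1$ | $x_{\pi_{start}}$ |
| $se'$ | *starting*! → *running* | $\mathit{inv}(\pi)$ | | $lp_p:=lp_p+1$ for $p\in\pi_{inv}$ | |
| $ee$ | *running* → *ending*! | $\pi_{ninv}$ | $\mathit{sep}(\pi_{end})$, $\mathit{dur}(\pi)$ | $lp_p:=lp_p-1$ for $p\in\pi_{inv}$ | $x_{\pi_{end}}$ |
| $ie$ | *starting*! → *ending*! | | $\mathit{sep}(\pi_{end})$, $\mathit{dur}(\pi)$ | | $x_{\pi_{end}}$ |
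| $ee'$ | *ending*! → *inactive* | $\mathit{pre}(\pi_{end})$, $\mathit{free}(\pi_{end})$ | | $\mathit{eff}(\pi_{end})$, $aa:=aa-1$ | |

The *network for $\Pi$*, written $\mathcal T$, consists of $\mathcal T_M$ and all the $\mathcal T_\pi$. The statement $\mathcal T\models\mathrm{EF}(\mathit{loc}(\mathcal T_M)=\mathit{goal})$ means that some run from the initial configuration brings $\mathcal T_M$ to *goal*.

### 3.1 Numeric Fluent Bounds

The domains of the fluents come from an interval analysis [4]. A *box* $X$ gives each fluent an integer interval, possibly unbounded. It extends to expressions by interval arithmetic, with products sent to $\mathbb Z$, so that $v\in X$ implies $v(e)\in X(e)$.

For a snap action $\alpha$, the *refined box* $X^\alpha$ is obtained by going through the comparisons in $\alpha_{nc}$. When one side is a single fluent, we drop those of its values that satisfy the comparison with no value in the interval of the other side. The snap action is *skipped* if some comparison is satisfied by no values from the intervals that $X$ gives its two sides.

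The analysis starts from the box containing only the initial values. A round enlarges $X(f)$ to cover $X^\alpha(e)$, for every update $f:=e$ of every $\alpha$ that is not skipped. It then pushes each endpoint that moved outwards, to a member of a fixed finite set of thresholds or to $\pm\infty$. Each endpoint can move only finitely often, so some round changes nothing. The resulting box is $\mathcal D$. If it is unbounded, the encoder rejects the problem and there is no network. The choice of thresholds will not matter.

**Lemma 1.** *In every state of the state sequence of a valid plan, the fluents lie in $\mathcal D$.*

*Proof.* This holds for $I$, since boxes only grow. Suppose it holds for $M_t^-$. A fluent $f$ that changes at $t$ receives $M_t^-(e)$ for an update $f:=e$ of some $\alpha\in B_t$. By (V4), the values of $M_t^-$ satisfy every comparison in $\alpha_{nc}$. So $\alpha$ is not skipped, and refinement drops none of these values. Hence $M_t^-(e)\in\mathcal D^\alpha(e)\subseteq\mathcal D(f)$, where the inclusion holds because the last round changed nothing. ∎

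## 4 Correctness

We split each instant into three *phases*, ordered $-<0<+$. Locks are released in phase $-$, effects are applied in phase $0$, and locks are acquired in phase $+$. A step then holds its locks during phase $0$ of time $t$ exactly when $s<t<s+d$.

**Definition 10 (Schedule).** An *event* is an edge with a stamp (time, phase). Each step $\langle\pi,s,d\rangle$ of a plan contributes a list of events on the edges of $\mathcal T_\pi$:
$$
\begin{array}{lllll}
d>0: & se\text{ at }(s,0), & se'\text{ at }(s,+), & ee\text{ at }(s+d,-), & ee'\text{ at }(s+d,0);\\
d=0: & se\text{ at }(s,0), & ie\text{ at }(s,0), & ee'\text{ at }(s,0).
\end{array}
$$
Concatenate these lists and sort the result lexicographically by stamp, keeping the existing order among equal stamps. Put $e_1$ in front, at time $-1-\epsilon$. Put $e_2$ at the end, at the same time as its predecessor. This is the *schedule* of the plan.

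**Example 1.** In the MatchCellar example of [12], an action $lm$ adds *light* at its start and deletes it at its end, and an action $mf$ has *light* as its invariant. If both run from time $0$ to time $5$, the schedule is
$$
e_1,\ \underbrace{se_{lm},\,se_{mf}}_{(0,0)},\ \underbrace{se'_{lm},\,se'_{mf}}_{(0,+)},\ \underbrace{ee_{lm},\,ee_{mf}}_{(5,-)},\ \underbrace{ee'_{lm},\,ee'_{mf}}_{(5,0)},\ e_2 .
$$
The lock on *light* is taken after *light* is added, and released before it is deleted.

**Theorem 1 (Wang and Abdulaziz [12]).** *Let $\Pi$ be a planning problem as in Definition 3 whose inferred bounds are finite, and let $\mathcal T$ be its network. If $\Pi$ has a valid plan, then $\mathcal T\models\mathrm{EF}(\mathit{loc}(\mathcal T_M)=\mathit{goal})$.*

*Proof.* Start in the initial configuration at time $-1-\epsilon$. Fire each edge of the schedule at its time, without testing any requirement of Definition 2. This gives a sequence of configurations that ends with $\mathcal T_M$ in *goal*. We check that no test would have failed.

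**Locations.** Sorting preserves the order of the events within a step. By (V1), each $\mathcal T_\pi$ therefore executes its steps one after another, each as a cycle from *inactive* to *inactive*. So every edge fires from its source. Every urgent location is left at the time it is entered, so no positive delay occurs in one. All action edges lie between $e_1$ and $e_2$, where $ps=1$, and $ps$ stays in $[0,2]$.

**Counters.** The counter $aa$ is the number of action automata outside *inactive*. The counter $lp_p$ is the number of automata $\mathcal T_\pi$ in *running* with $p\in\pi_{inv}$. Both statements hold initially, and every edge preserves them. So the counters stay in $[0,N]$, and $aa=0$ at $e_2$.

**Clocks.** Each occurrence $(t,\alpha)$ has one event that tests $\mathit{sep}(\alpha)$ and resets $x_\alpha$, namely its $se$, $ee$ or $ie$ at time $t$. There are no other resets. At this event, let $\beta$ interfere with $\alpha$. If $x_\beta$ has never been reset, it equals $t+1+\epsilon>\epsilon$. Otherwise it equals $t-t'$ for an occurrence $(t',\beta)$ whose event came earlier, so $(t',\beta)\ne(t,\alpha)$ and (V3) applies. Thus $\mathit{sep}(\alpha)$ holds.

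At the $ee$ or $ie$ of a step, $x_{\pi_{start}}$ was last reset by the $se$ of that step. It therefore equals $d$, and (V2) gives $\mathit{dur}(\pi)$.

**State variables.** After $e_1$, the state variables hold $I$. From then on only $se$ and $ee'$ write them. These edges fire in phase $0$, and at time $t$ there is one for each $\alpha\in B_t$.

Suppose that phase $0$ of a happening time $t$ begins in $M_t^-$, and let $\alpha\in B_t$. By (V3), no other member of $B_t$ writes a variable that $\alpha$ reads. So the edge of $\alpha$ evaluates $\mathit{pre}(\alpha)$ and its right-hand sides as in $M_t^-$, and $\mathit{pre}(\alpha)$ holds by (V4). Moreover,
$$\text{whenever this edge writes a state variable } z,\text{ it writes } M_t^+(z).\tag{$*$}$$
Indeed, an added proposition is true in $M_t^+$. By (V3), a proposition in $\alpha_{del}\setminus\alpha_{add}$ is added by no member of $B_t$, and a fluent is updated by at most one.

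Variables that are not written agree in $M_t^-$ and $M_t^+$, so the phase ends in $M_t^+$. By induction on the happening times, the supposition holds for every $t$.

It follows that the $ee$ of a step sees $M_{s+d}^-$, its $se'$ sees $M_s^+$, and $e_2$ sees the last state. Their conditions on state variables hold by (V5), (V5′) and (V6). Every value written to a state variable comes from the state sequence, by $(*)$ or the definition of $e_1$, and so lies in its domain by Lemma 1.

**Locks.** The edge of $\alpha\in B_t$ tests $lp_p=0$ only if it writes $p:=0$, in which case $M_t^+(p)=0$ by $(*)$. An automaton $\mathcal T_\pi$ that is in *running* at this moment is executing a step with $(s,+)<(t,0)<(s+d,-)$, that is, with $s<t<s+d$. By (V5′), $M_t^+\models\mathit{inv}(\pi)$, so $p\notin\pi_{inv}$. Hence $lp_p=0$, and $\mathit{free}(\alpha)$ holds.

These are all the tests, so the schedule is a run. ∎

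The inference of bounds entered the proof only through the statement of Lemma 1. We have therefore also proved the following.

**Corollary 1.** *Let a valid plan be given for a problem as in Definition 3. Build the network with any finite intervals as domains of the fluents, provided they contain the values taken in the plan's state sequence. Then the network can reach goal.*

## 5 Discussion

We have reproved the soundness of the encoding of [12] under its original assumptions: grounded problems, integer data, no division, finite inferred bounds, and validity as in Definition 6. Our proof has not been machine-checked, and it does not address the verification of the executable encoder.

The only earlier proof of Theorem 1 that we know is that of Wang and Abdulaziz. We take from it the order within an instant. Our phases are their stages, except that zero-duration steps need no stage of their own. Their formalisation also lists the transitions explicitly, attaching a precondition and a postcondition to each. Lemma 1 is the standard soundness argument for interval analysis, which they give as well.

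The saving lies in what no longer has to be defined or proved.

- They define two predicates on whole configurations, for the moments before and after a happening time. These rest on functions that compute from the plan which actions are running and how long ago each snap action occurred. We need none of these. Counters are read off the locations, and a clock is examined only when it is tested.
- They have separate lemmas for the initial, middle and final parts of the run, and a separate case for the empty plan. The schedule covers all of these.
- They also bound the intermediate assignments that arise while updates are applied one by one. By $(*)$, these contain no new values.

The last point has a use beyond the proof. The running example of [12] counts lit matches with an increment that has no numeric precondition. No finite interval is closed under that update, so the inference rejects the problem. But each match can be lit only once, and Corollary 1 allows the domain $[0,k]$ when there are $k$ matches.

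The other ingredients are classical. Non-interfering actions can be executed in any order [3, 11], and $(*)$ is the form of this fact that we need. The counter identities are place invariants in the sense of Petri nets [10], and the stamps are a form of superdense time [8]. Heinz et al. [7] introduced the four-location automata and the lock counters used here, and Gigante et al. [6] enforce separation with clocks. Their results concern other encodings. Micheli et al. [9] compile temporal planning into discrete PDDL+. Their completeness argument also sorts snap actions by time, and then specifies the value of every variable at every time step.

A natural next step is to formalise the schedule argument and measure how much of the Isabelle/HOL development it replaces.

## A Separation of Repeated Snap Actions

This appendix explains the wording of (V3) and is not used in the proof. In [12, Definition 15], $\epsilon$-separation is stated twice: as a minimum distance between interfering snap actions, and as pairwise non-interference of $B_t\cup B_{t'}$ for nearby times. The second wording could be read as exempting two occurrences of the same snap action. Under that reading the theorem fails.

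Let $\epsilon=10$. Initially $u$ is true, $q$ is false and $f=0$. The goal is $f=2$, and there are two actions.

- The action $w$ lasts exactly $10$. Its start requires and deletes $u$, and adds $q$. Its end deletes $q$.
- The action $a$ lasts exactly $1$ and has the invariant $q$. Its start requires $f<2$ and applies $f:=f+1$. Its end does nothing.

With the thresholds of [12], the inferred domain of $f$ is $[0,2]$. The plan $\langle w,0,10\rangle,\langle a,0,1\rangle,\langle a,2,1\rangle$ meets every requirement of Definition 6, except that the two occurrences of $a_{start}$ are closer than $\epsilon$.

A run to *goal* must start $a$ twice. Each time, $q$ must hold and is then locked for one time unit. The action $w$ runs only once, say from $s$ to $s+10$, and deletes $q$ when it ends. So both starts of $a$ lie in $[s,s+9]$. But $a_{start}$ interferes with itself, so $\mathit{sep}(a_{start})$ keeps them at least $10$ apart. Hence *goal* is unreachable.

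To exempt such repetitions, one should remove the constraints on $x_\alpha$ from $\mathit{sep}(\alpha)$. The proof in Section 4 then applies unchanged, since it uses (V3) only for simultaneous occurrences and for pairs that a guard tests.
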